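# Comparing Time-Warping Classifiers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warped-linear classifier is piecewise linear on the time series of each fixed length. This article asks what can be decided about such a classifier when all lengths are admitted at once. The main result is that no algorithm can tell whether a warped-product classifier with two discriminant functions ever predicts its first class. This holds for univariate series with values in $[-1,1]$, unconstrained warping, and weight sequences of constant length. It is also undecidable whether deleting one prototype changes a nearest-neighbor classifier under the dynamic time warping (DTW) distance. Both problems become decidable when the values are taken from a finite alphabet. For vector-valued series over a finite alphabet, deciding whether a class is ever predicted is Ackermann-complete.

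## 1 Introduction

Linear and nearest-neighbor classifiers in Euclidean spaces are easy to inspect. Their class regions are finite unions of polyhedra. Linear programming therefore tells us whether a class is ever predicted, whether two classifiers agree, and whether a prototype can be discarded.

Jain [10] carried linear models over to time series by replacing the inner product with a maximum over warping paths. He showed that the resulting functions are max-linear on the inputs of each fixed length. He also showed that a single discriminant function makes separability depend on the labeling, and recommended one discriminant function per class.

This analysis treats one length at a time, whereas a weight sequence acts on inputs of every length. It is natural to ask whether the polyhedral description of each length gives control over the classifier as a whole. The simplest form of the question is this:

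> *Given the two weight sequences of a warped-product classifier, can we tell whether its first class is ever predicted?*

We answer this question and its counterpart for the DTW distance.

*Warped-product classifiers.* The answer is no (Theorem 3.1). One weight sequence can be fixed and the other can have fixed length. Consequently, no computable function of the weights bounds the length of the shortest time series in a class.

*Nearest-neighbor classifiers.* It is undecidable whether a prototype can be deleted from a univariate DTW nearest-neighbor classifier without changing any prediction (Theorem 3.6). A constant number of prototypes of constant length suffices.

*Finite alphabets.* If the values of the time series come from a given finite set, all these questions are decidable, with no bound on the length (Theorem 3.8). For vector-valued series the problem is as hard as reachability in vector addition systems.

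After a review of related work, Section 2 defines the classifiers. Section 3 states the results and explains the constructions, and Section 4 lists open problems. The appendix contains the proofs.

### Related Work

Three lines of work are close to ours. We know of no earlier undecidability result for warped products or for the DTW distance.

**Relevant Prototypes.** A prototype is relevant if its removal changes the nearest-neighbor rule. In Euclidean spaces, the relevant prototypes can be found in polynomial time, with output-sensitive algorithms due to Clarkson [3] and Eppstein [7]. Theorem 3.6 shows that there is no analogous algorithm in DTW spaces, at any running time.

**Max-Plus Automata and Sequence Models.** Over a finite alphabet, a warped product is computed by a max-plus automaton. Krob [11] proved that comparing such automata is undecidable; see also [1]. Gaubert and Katz [8] observed that fixing the Diophantine equation in Krob's proof bounds the number of states, and we use the same device. Daviaud, Guillon, and Merlet [5] obtained undecidability with 553 states. Oka [16] proved decidability when the dominating automaton has two states. Alsmann and Lange [2] proved that satisfiability is undecidable for multilayer state space models.

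These lower bounds rely on freely chosen transitions or neural network layers. In dynamic time warping, the transitions are fixed and each state carries a single number. Krob's theorem does not transfer to this setting: Theorem 3.8 shows that comparison is decidable for automata of this shape, with any number of states.

**Diophantine Problems.** Both undecidability proofs start from Hilbert's tenth problem [14]. The idea of recovering multiplication from addition, divisibility, and multiplication by powers of a prime is due to Denef [6] and Pheidas [17]. A strict comparison of continuous functions enforces relations only up to an error, so Section A.2 develops an error-tolerant version of this idea over the reals.

## 2 Time-Warping Classifiers

This section fixes notation and defines the two families of classifiers.

### 2.1 Warping Paths

Let $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The set of non-empty finite real sequences is denoted by $\mathcal T$. Juxtaposition of sequences means concatenation, and $(\cdots)^r$ means $r$-fold repetition.

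A *warping path* in $[e]\times[n]$ is a sequence of points from $(1,1)$ to $(e,n)$ with steps $(1,0)$, $(0,1)$, or $(1,1)$. We write $\mathcal P_{e,n}$ for the set of these paths. The point $(i,j)$ lies in *row* $i$ and *column* $j$.

Equivalently, a warping path assigns to every row $i$ a non-empty interval $J_i$ of columns such that
$$\min J_1=1,\qquad \max J_e=n,\qquad \min J_{i+1}-\max J_i\in\{0,1\}.$$
The same description holds with rows and columns exchanged.

### 2.2 Warped-Product Classifiers

The *warped product* of a weight sequence $w\in\mathbb R^e$ and a time series $x\in\mathbb R^n$ is
$$w*x=\max_{p\in\mathcal P_{e,n}}\sum_{(i,j)\in p}w_ix_j .$$
The length $e$ is the *elasticity*. Following [10], inputs are taken from the augmented space $\mathcal X=\{1\}\times\mathcal T$. The classifier with weight sequences $(w,v)$ assigns $x$ to class 1 if $w*x>v*x$ and to class 2 otherwise.

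The elastic-product functions of [10] accept only inputs of bounded length, so our question does not arise for them.

### 2.3 Nearest-Neighbor Classifiers

The (squared) *DTW distance* is
$$\delta(x,w)=\min_{p\in\mathcal P_{e,n}}\sum_{(i,j)\in p}(w_i-x_j)^2 .$$
A nearest-neighbor classifier consists of finitely many labeled prototypes. It maps $x\in\mathcal T$ to the set of labels of the prototypes nearest to $x$. A prototype is *relevant* if deleting it changes this map.

## 3 Class Regions across All Lengths

This section presents the results. Throughout, warping is unconstrained, weights and prototypes are rational, and inputs may have any finite length.

### 3.1 Warped-Product Functions

The main result says that any recursively enumerable problem can be expressed as a comparison of two warped products.

**Theorem 3.1.** *Let $A\subseteq\mathbb N$ be recursively enumerable. There are $r,e\in\mathbb N$ and a computable map $N\mapsto v_N\in\mathbb Q^e$ such that the following holds for*
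$$w=(4,-4)\,(-3,1,4,1,-3)^r\,(-4,4).\tag{1}$$

1. *If $N\in A$, then $w*x>v_N*x$ for some $x\in\mathcal X$ with entries in $[-1,1]$.*
2. *If $N\notin A$, then $w*x\le v_N*x$ for all $x\in\mathcal T$.*

**Corollary 3.2.** *There is a constant $e$ such that the following holds for warped-product classifiers with two discriminant functions of elasticity at most $e$.*

1. *It is undecidable whether class 1 is ever predicted.*
2. *It is undecidable whether two classifiers agree on all inputs.*
3. *No computable function of the weights bounds the length of a shortest input of class 1, when one exists.*

The construction rests on a local observation. Suppose a path aligns a weight $4$ with a segment $y=(y_1,\dots,y_q)$ of the input. Write $\sigma(y)$ for the sum of its entries, and $y_{<t}$ and $y_{>t}$ for the sums of the entries before and after position $t$. Replace the weight $4$ by the three weights
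$$4+\alpha,\qquad -4+\gamma-\alpha-\beta,\qquad 4+\beta,$$
and align them with the positions $[1,t]$, $\{t\}$, and $[t,q]$. The contribution $4\sigma(y)$ becomes
$$4\sigma(y)+\alpha y_{<t}+\gamma y_t+\beta y_{>t}.\tag{2}$$
The warped product maximizes over $t$. Thus, three weights impose a linear inequality at every position of an arbitrarily long segment. The next definition captures the constraints obtained in this way.

**Definition 3.3.** A *test* on $r$ time series $y^1,\dots,y^r$, called *blocks*, is a function
$$T(y^1,\dots,y^r)=\sum_{i=1}^r\max_t\left(\alpha_iy^i_{<t}+\gamma_iy^i_t+\beta_iy^i_{>t}\right)$$
with rational coefficients and $\gamma_1+\dots+\gamma_r=0$. A *block system* is a finite list of tests. A *solution* is a choice of blocks, of any lengths, that makes all tests negative. A solution is *tame* if all entries are non-negative and consecutive entries of each block satisfy $y_t\le y_{t+1}\le 2y_t$.

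Tests can force a block to be nearly constant or nearly geometric with ratio two. The sum of such a block then expresses multiplication by an integer or by a power of two. This is enough to encode arithmetic.

**Proposition 3.4.** *Let $A\subseteq\mathbb N$ be recursively enumerable. There is a computable sequence of block systems $\mathcal B_N$, whose numbers of blocks and tests do not depend on $N$, such that $\mathcal B_N$ has a tame solution if $N\in A$ and no solution if $N\notin A$.*

The second step packs all tests into one weight sequence. The difficulty is to prevent an unconstrained path from combining parts of different tests.

**Proposition 3.5.** *Given a block system with $r$ blocks and $K$ tests, let $w$ be as in (1). One can compute $v\in\mathbb Q^{2K(7r+4)}$ with the following properties.*

1. *If $w*x>v*x$ for some $x\in\mathcal T$, then the system has a solution.*
2. *If the system has a tame solution, then $w*x>v*x$ for some $x\in\mathcal X$ with entries in $[-1,1]$.*

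The two propositions together give Theorem 3.1.

### 3.2 Relevant Prototypes

Under the DTW distance, every prototype is a nearest neighbor of itself, so every label occurs. The corresponding question is whether a given prototype is needed.

**Theorem 3.6.** *Let $A\subseteq\mathbb N$ be recursively enumerable. From $N$ one can compute rational time series $u,w$ and a finite set $V$ of rational time series, with number and lengths independent of $N$, such that the following holds.*

1. *If $N\in A$, then some $x\in\mathcal T$ satisfies $\delta(x,u)<\delta(x,w)<\delta(x,v)$ for all $v\in V$.*
2. *If $N\notin A$, then no $x\in\mathcal T$ satisfies $\delta(x,u)\le\delta(x,w)\le\delta(x,v)$ for all $v\in V$.*

**Corollary 3.7.** *It is undecidable whether a prototype of a DTW nearest-neighbor classifier is relevant, and hence whether two such classifiers agree. This holds for two classes and a bounded number of univariate integer prototypes of bounded length.*

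The gap between the strict and weak inequalities makes the result independent of how ties are broken.

The proof uses a different encoding from that of Theorem 3.1. Integers are stored as lengths of segments. The mean of a further segment stores a quotient of such integers, and comparing two means amounts to comparing two products.

### 3.3 Finite Alphabets

The witnesses in Theorem 3.1 have bounded range but unbounded precision. We now show that this precision is necessary.

Let $\Sigma$ be a finite alphabet. An *alignment score* is a function
$$f(x)=\max_{p\in\mathcal P_{e,n}}\sum_{(i,j)\in p}c(i,x_j),\qquad x\in\Sigma^n,\ n\in\mathbb N,$$
given by a table $c:[e]\times\Sigma\to\mathbb Q$. Examples are $w*x$ and $-\delta(x,w)$ for rational data. These examples extend to vector-valued series by using inner products and squared Euclidean distances.

**Theorem 3.8.** *Given alignment scores $f_1,\dots,f_K$, a Boolean combination of comparisons $f_k(x)\ge f_l(x)$, and a regular set of non-empty words over $\Sigma$, it is decidable whether some word in the set satisfies the combination. The problem is Ackermann-complete. Hardness already holds for deciding whether a vector-valued warped-product classifier ever predicts a given class, where the dimension and the number of classes are part of the input.*

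The regular set can be used to prescribe the augmented first entry. Emptiness of a class, agreement of classifiers, and relevance of a prototype are all instances of this problem.

## 4 Conclusion

The length-wise polyhedral description of warped-product classifiers gives no algorithmic control over all lengths at once. With two discriminant functions, even the emptiness of a class is undecidable. The same is true of the relevance of a prototype under the DTW distance. Restricting the values to a finite set restores decidability.

Three questions remain open. We do not know whether emptiness of the negative region $\{x\in\mathcal X: w*x\le0\}$ of a single discriminant function is decidable. We have not determined the smallest elasticity or the smallest number of prototypes that gives undecidability. Finally, the lower bound of Theorem 3.8 uses vector-valued series, and the univariate problem over a finite alphabet may be much easier.

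## Appendix A: Proofs

### A.1 Diophantine Systems

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14]. For every recursively enumerable $A\subseteq\mathbb N$, there is an integer polynomial $Q$ such that $N\in A$ if and only if $Q(N,\cdot)=0$ has a solution in positive integers.

Write this equation as an equality between two non-zero polynomials with positive coefficients. Name every subterm by an unknown, and give both sides the same name. Express each product $c=ab$ by $(a+b)^2=a^2+b^2+c+c$, again naming the subterms. This yields a system $\mathcal D_N$ of equations of the forms
$$n_i=c\quad(c\in\mathbb N),\qquad n_i+n_j=n_k,\qquad n_i^2=n_j$$
in unknowns $n_1,\dots,n_m\in\mathbb N$. It is solvable if and only if $N\in A$, and it depends on $N$ only through the equation $n_1=N$.

### A.2 Proof of Proposition 3.4

#### Construction

Reserve one *reference block* and denote its sum by $z$. The *value* of any other block $y$ is $\sigma(y)-z$.

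Consider a strict homogeneous linear inequality in the values of the blocks and in the quantities $y_t-z$ and $y_{<t}$ of one block $y$. Requiring it for all $t$ is a condition of the form $T<0$ for a test $T$. Indeed, the three kinds of terms have the following coefficients $(\alpha,\gamma,\beta)$, and in each case the coefficients $\gamma$ sum to zero:

| term | on $y$ | on the reference block |
|---|---|---|
| $\sigma(y)-z$ | $(1,1,1)$ | $(-1,-1,-1)$ |
| $y_t-z$ | $(0,1,0)$ | $(-1,-1,-1)$ |
| $y_{<t}$ | $(1,0,0)$ | $(0,0,0)$ |

A bound on an absolute value counts as two tests.

Introduce blocks whose values are named $\varepsilon,u_0,\dots,u_7,\xi_1,\dots,\xi_m$. For linear forms $a,b$ in these values, define two gadgets. Each use of a gadget introduces a new block $y$.
$$\begin{aligned}
\mathrm{MUL}(a,b):&\quad |y_t-z-a|<\varepsilon\ \text{ for all }t, &&|\sigma(y)-z-b|<\varepsilon,\\
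\mathrm{POW}(a,b):&\quad |y_t-z-y_{<t}-a|<\varepsilon\ \text{ for all }t, &&|\sigma(y)-z+a-b|<\varepsilon .
\end{aligned}$$
The system $\mathcal B_N$ consists of the following conditions.

- **(B1)** $\mathrm{MUL}(5\varepsilon,10\varepsilon)$ and $\mathrm{MUL}(20\varepsilon,40\varepsilon)$.
- **(B2)** $u_0>400\varepsilon$. For $0\le k\le6$: $u_{k+1}>3u_k$ and $\mathrm{POW}(u_k,u_{k+1})$. For $0\le k\le5$: $\mathrm{POW}(u_k+u_{k+1},\,u_{k+1}+u_{k+2})$.
- **(B3)** For $i\in[m]$: $\xi_i<u_4$ and $\mathrm{MUL}(u_3,\xi_i)$.
- **(B4)** One condition for each equation of $\mathcal D_N$:
  - $|\xi_i-cu_3|<u_3/2$ for $n_i=c$;
  - $|\xi_i+\xi_j-\xi_k|<u_3/2$ for $n_i+n_j=n_k$;
  - $\mathrm{MUL}(u_5+\xi_i,\,u_7-\xi_j)$ for $n_i^2=n_j$.

#### From a solution of $\mathcal D_N$ to a tame solution

Let $P\ge4$ be a power of two that exceeds all $n_i$. Using blocks of length one, set
$$z=0,\qquad \varepsilon=1,\qquad u_k=401P^k,\qquad \xi_i=n_iu_3 .$$
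In every gadget $\mathrm{MUL}(a,b)$ we have $a>0$ and $b=qa$ with $q\in\mathbb N$. For a squaring equation, $q=P^2-n_i$. Take the constant block $(a)^q$.

In every gadget $\mathrm{POW}(a,b)$ we have $a>0$ and $b=Pa$. Take the block $(a,2a,4a,\dots,Pa/2)$. All conditions hold, and the solution is tame.

#### From a solution of $\mathcal B_N$ to a solution of $\mathcal D_N$

The gadgets force $\varepsilon>0$. Tests are positively homogeneous, so we may scale the solution to have $\varepsilon=1/4$.

*Step 1: $|z|<3\varepsilon$.* If a gadget $\mathrm{MUL}(a,2a)$ has a block of length $q$, then $y_{<q}=\sigma(y)-y_q$ satisfies $|y_{<q}-a|<2\varepsilon$.

For $a=5\varepsilon$, it follows that some entry is positive, and hence $z>-6\varepsilon$. For $a=20\varepsilon$, all entries therefore exceed $13\varepsilon$, while $18\varepsilon<y_{<q}<22\varepsilon$. This forces $q=2$ and $|y_1-20\varepsilon|<2\varepsilon$. Together with $|y_1-z-20\varepsilon|<\varepsilon$, we obtain $|z|<3\varepsilon$.

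*Step 2: meaning of the gadgets.* Let $q$ be the length of the gadget's block. For $\mathrm{MUL}(a,b)$ we have
$$|b-qa|<(q+1)\varepsilon+(q-1)|z|<4q\varepsilon .$$
For $\mathrm{POW}(a,b)$, put $a_t=a+y_1+\dots+y_t$, so that $a_0=a$. Then $|a_t-2a_{t-1}|<4\varepsilon$, which gives $|a_q-2^qa|<4\varepsilon(2^q-1)$. Moreover, $|a_q-b|<4\varepsilon$. Since $4\varepsilon=1$,
$$\mathrm{MUL}(a,b)\ \Rightarrow\ |a-b/q|<1,\qquad \mathrm{POW}(a,b)\ \Rightarrow\ |a-b/2^q|<1.\tag{3}$$

*Step 3: all powers in (B2) coincide.* We have $u_k>100$ and $\rho_k:=u_{k+1}/u_k>3$. Let $P_k$ be the power of two that (3) supplies for $\mathrm{POW}(u_k,u_{k+1})$. Then $0.99<\rho_k/P_k<1.01$, so $P_k\ge4$.

Let $R$ be the power supplied for $\mathrm{POW}(u_k+u_{k+1},u_{k+1}+u_{k+2})$. The quotient $\rho=(u_{k+1}+u_{k+2})/(u_k+u_{k+1})$ satisfies $0.99<\rho/R<1.01$ and
$$\frac{\rho}{\rho_{k+1}}=\frac{1+1/\rho_{k+1}}{1+1/\rho_k}\in\left(\tfrac34,\tfrac43\right).$$
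Hence $1/2<R/P_{k+1}<2$, which means $R=P_{k+1}$. Subtracting the two instances of (3) that contain $R$ gives $|u_k-u_{k+1}/R|<2$. Thus $0.98<\rho_k/R<1.02$, and so $R=P_k$.

Denote the common value of the $P_k$ by $P$. Iterating (3) gives $|u_k-u_7/P^{7-k}|<2$. With $U=u_7/P^4$, we obtain
$$U>98P^3,\qquad |u_{3+k}-P^kU|<2\quad(0\le k\le4).$$

*Step 4: the integers.* By (B3) and (3), there are $n_i\in\mathbb N$ with $|\xi_i-n_iu_3|<n_i$. Hence $|\xi_i-n_iU|<3n_i$, and
$$n_i(U-3)<\xi_i<u_4<PU+2<(P+1)(U-3).$$
It follows that $n_i\le P$.

*Step 5: the equations.* For an addition, (B4) gives $|n_i+n_j-n_k|\,u_3<u_3/2+3P<u_3$, so $n_i+n_j=n_k$. Equations $n_i=c$ follow in the same way.

For a squaring equation, there is $q\in\mathbb N$ with
$$|q(u_5+\xi_i)-(u_7-\xi_j)|<q .$$
Since $u_5+\xi_i-1>P^2U$ and $u_7-\xi_j<P^4U$, we have $q<P^2$. Therefore
$$\left|q(P^2+n_i)-(P^4-n_j)\right|U<q(3+3P)+3P<9P^3<U .$$
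The integer inside the absolute value must vanish. So $P^2+n_i$ divides $P^4-n_j$. It also divides $P^4-n_i^2$, and hence $n_i^2-n_j$. As $|n_i^2-n_j|<P^2$, we conclude that $n_i^2=n_j$. ∎

### A.3 Proof of Proposition 3.5

#### Construction

Multiply each of the tests $T_1,\dots,T_K$ by a positive rational so that its coefficients satisfy
$$\sum_{i=1}^r\big(|\alpha_i|+|\beta_i|+|\gamma_i-\alpha_i-\beta_i|\big)\le\tfrac14 .\tag{4}$$
For $k=\pm1,\dots,\pm K$, put $\lambda_k=k/(2K)$. Using the coefficients of $T_{|k|}$, define
$$\begin{aligned}
G_i&=(-3,\ 1,\ 4+\alpha_i,\ -4+\gamma_i-\alpha_i-\beta_i,\ 4+\beta_i,\ 1,\ -3),\\
v^k&=(4+\lambda_k,\,-4-\lambda_k)\ G_1\cdots G_r\ (-4+\lambda_k,\,4-\lambda_k).
\end{aligned}$$
Let $v=v^{-K}\cdots v^{-1}v^1\cdots v^K$. We call $v^k$ a *copy*, and the five inner rows of $G_i$ its $i$-th *ramp*. The entries of $G_i$ sum to $\gamma_i$, so every copy has sum zero.

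#### Proof of Part 1

Suppose that $w*x>v*x$, and fix an optimal path for $w*x$. Let $y^i$ be the segment of $x$ aligned with the weight $4$ in the $i$-th period $(-3,1,4,1,-3)$ of $w$. Let $s_1,s_2,s_3,s_4$ be the sums of the segments aligned with the first two and the last two rows of $w$. Put $\Delta=s_1-s_2+s_3-s_4$.

For each $k$, build a path for $v$ as follows:

- Align the copies before $v^k$ with the first column, and the copies after $v^k$ with the last column. They contribute zero.
- Within $v^k$, use the column intervals of the path for $w$, but split the interval of each $y^i$ as in (2), at a maximizing position $t$.

This shows that
$$v*x\ \ge\ w*x+T_{|k|}(y^1,\dots,y^r)+\lambda_k\Delta .$$
Averaging the inequalities for $k$ and $-k$ gives $T_{|k|}(y^1,\dots,y^r)<0$. Hence the blocks form a solution.

#### Proof of Part 2

Let $y^1,\dots,y^r$ be a tame solution with lengths $q_1,\dots,q_r$. For $\mu>0$, define
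$$x=(1,\ -\mu,\ \mu^2y^1,\ -\mu,\ \mu^2y^2,\ \dots,\ -\mu,\ \mu^2y^r,\ -\mu,\ 1).$$
We call the $r+1$ entries $-\mu$ *separators*.

First consider the following path for $w$. Align the two entries $1$ with the outer weights $4$, and each separator with its pair of consecutive negative weights. Align block $i$ with the central weight $4$ of period $i$. In addition, align the first and last entries of the block with the adjacent weights $1$. This path shows that
$$w*x\ge 8+(8+6r)\mu+C\mu^2,\qquad C=\sum_{i=1}^r\big(4\sigma(y^i)+y^i_1+y^i_{q_i}\big).$$

The score of any path for $v$ has the form $S_0+S_1\mu+S_2\mu^2$. We show that $(S_0,S_1,S_2)$ is lexicographically smaller than $(8,8+6r,C)$. There are finitely many paths, so the claim then follows for all sufficiently small $\mu$.

The *weight* of a column is the sum of the entries of $v$ aligned with it. Let $F(i)=v_1+\dots+v_i$, with $F(0)=0$. In copy $k$, the function $F$ has a *peak* $4+\lambda_k$ at the first row and a *valley* $-4+\lambda_k$ at the second-to-last row. If the test coefficients were zero, $F$ would take the values
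$$-3,\,-2,\,2,\,-2,\,2,\,3,\,0\tag{5}$$
along each $G_i$. By (4), we have $|F|\le13/4$ away from peaks and valleys. Note also that $|v_i|\le9/2$ for all $i$.

*Step 1: the outer columns select one copy.* Let the first column end in row $b$, and let the last column begin in row $a\ge b$. Since $v$ has sum zero, $S_0=F(b)-F(a-1)$. There are three cases.

- If $a=b$, then $S_0=v_b<8$.
- If $a>b$, and $b$ is not a peak or $a-1$ is not a valley, then $S_0\le9/2+13/4<8$.
- Otherwise, $b$ is the peak of a copy $k$ and $a-1$ is the valley of a copy $k'\ge k$. Then $S_0=8+\lambda_k-\lambda_{k'}$.

Thus $S_0\le8$. In case of equality, all inner columns lie within a single copy $v^k$. Assume this, and renumber the rows of that copy as $1,\dots,E$. The first column ends in row $1$ and the last column begins in row $E$.

*Step 2: the separators assign each block to its ramp.* Let separator $i\in\{0,\dots,r\}$ occupy the rows $[a_i,b_i]$. Then
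$$S_1=F(a_0-1)-F(b_r)+\sum_{i=1}^rg_i,\qquad g_i=F(a_i-1)-F(b_{i-1}).$$
Since $a_0\in\{1,2\}$ and $b_r\in\{E-1,E\}$, we have $F(a_0-1)-F(b_r)\le8$.

Let $I_i$ be the set of rows strictly between $b_{i-1}$ and $a_i$. These intervals are disjoint and lie in $[2,E-1]$. Call $I_i$ *full* if it begins with the first row of a ramp and ends with the last row of a ramp.

If $a_i=b_{i-1}$, then $g_i$ is the negative of a single weight, so $g_i\le9/2$. Otherwise, $g_i$ is the sum of the weights in $I_i$. With zero test coefficients, this sum is $6$ if $I_i$ is full and at most $5$ if it is not. This follows from (5) and from the fact that the sum is negative when $I_i$ contains row $2$ or row $E-1$.

By (4) and disjointness, the test coefficients change the total of these sums by at most $1/4$. Hence $\sum_ig_i\le6r-3/4$ unless all $I_i$ are full. If all are full, then $I_i$ is exactly the $i$-th ramp, because there are only $r$ ramps. In that case $\sum_ig_i=6r+\sum_i\gamma_i=6r$.

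Thus $S_1\le8+6r$. In case of equality, the columns of block $i$ cover the $i$-th ramp, and the only other rows they can meet are the two adjacent rows of weight $-3$. Assume this.

*Step 3: each ramp evaluates its part of the test.* Fix a block $y$ of length $q$, and number the rows of its ramp from 1 to 5. Choose a column $t$ of the block that meets row 3. Let $s\le t$ be the first column that meets row 2, and let $s'\ge t$ be the last column that meets row 4. Define
$$c_j=4+\alpha\ \ (j<t),\qquad c_t=4+\gamma,\qquad c_j=4+\beta\ \ (j>t).$$

Column $j$ receives at most $c_j$ from rows 2 to 4. Among the columns in $[s,s']$, only $s$ can meet row 1 and only $s'$ can meet row 5. Every column outside $[s,s']$ has weight at most $1\le c_j-2$. Since $y$ is non-negative, the block contributes at most
$$\sum_jc_jy_j+(y_s-2y_{<s})+(y_{s'}-2y_{>s'})$$
to $S_2$.

The first bracket equals $y_1$ if $s=1$, and is non-positive by tameness if $s>1$. Likewise, the second bracket is at most $y_q$. So the contribution is at most
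$$4\sigma(y)+y_1+y_q+\alpha y_{<t}+\gamma y_t+\beta y_{>t}.$$
Summing over the blocks gives $S_2\le C+T_{|k|}(y^1,\dots,y^r)<C$. ∎

### A.4 Proof of Corollary 3.2

Apply Theorem 3.1 to an undecidable recursively enumerable set $A$. This proves Part 1. For Part 2, compare the classifier $(w,v_N)$ with the constant classifier $(w,w)$.

For a fixed input length, the condition $w*x>v*x$ is a finite disjunction of systems of strict linear inequalities. Its satisfiability is therefore decidable. A computable bound on the length would thus contradict Part 1. ∎

### A.5 Proof of Theorem 3.6 and Corollary 3.7

#### A normal form

We convert $\mathcal D_N$ into a system $\mathcal D'_N$ in integer unknowns $n_i\ge3$ with three types of constraints:

- *constants* $n_i=c$, where $c\ge3$;
- *sums* $S\le0$, where $S$ is a sum of distinct unknowns with signs $\pm1$;
- *products* $4n_an_{a'}\ge n_bn_{b'}$ in four distinct unknowns.

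Represent each unknown $X$ of $\mathcal D_N$ by $X+2$. Two opposite sum constraints give an equation, so unknowns can be duplicated. The constant $1$ is available as $4-3$. Hence every linear equation with integer coefficients can be expressed.

An equation $Y=X^2$ in positive integers is equivalent to
$$4\cdot(3Y)\cdot3\ge(6X-3)(6X+3),\qquad 4\cdot(3X)\cdot(3X)\ge(12Y-3)\cdot3 .$$
Give each of the eight factors, other than the two leading fours, its own unknown. The right-hand sides are odd. Consequently, *every solution of $\mathcal D'_N$ satisfies all product constraints strictly*.

The system $\mathcal D'_N$ is solvable if and only if $N\in A$. It depends on $N$ only through the constraint $n_1=N+2$.

#### Construction

Introduce a *counter group* $i$ for every unknown $n_i$. For every product constraint, introduce two *ratio groups*: a group $R$ attached to $(a,b)$ and a group $R'$ attached to $(a',b')$. Number all groups $1,\dots,r$, and put $B=100(r+1)$. Define
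$$L=(B)^3(2B)^3\cdots(rB)^3,\qquad w=(0,12)\,L,\qquad u=(12,12)\,L,\qquad v^0=(1,0,12)\,L .$$
The three entries $iB$ are the rows of group $i$. The entries before $L$ form group $0$.

A *variant* of $w$ replaces the first entry by a number $h\ge0$ and modifies some groups $i\ge1$ in one of two ways:

- A *shift* by $\alpha>0$ adds $\alpha$ to all three entries of the group.
- A *probe* of depth $g>0$ subtracts $g$ from one of the three entries.

Whenever a group is probed below, all three choices of the entry are included.

Suppose we are given a number $x_1$ and, for each group $i\ge1$, a list of $n_i\ge3$ *residuals* $y^i_t$ with sum $s_i$. Select one residual in each probed group. The *gain* of a variant is
$$\Gamma=(2hx_1-h^2)+\sum_{i\text{ shifted}}(2\alpha_is_i-\alpha_i^2n_i)-\sum_{i\text{ probed}}(2g\,y^i_t+g^2).$$
Let $\Gamma_0$ be the same expression with $x_1$ replaced by $6$, and $s_i$ replaced by $5n_i$ in all counter groups.

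For each constraint $n_i=c$, choose rationals $\beta\in(10,12)$ and $\beta'\in(5,10)$ with
$$\frac{11}{c}<\beta(\beta-10)<\frac{11}{c-1},\qquad \frac{13}{c+1}<\beta'(10-\beta')<\frac{13}{c}.$$
The set $V$ consists of $v^0$ and the following variants.

| | for each | $h$ | modification | gain |
|---|---|---|---|---|
| V1 | counter group $i$ | 1 | probe $i$ with depth 1 | $\Gamma=2(x_1-1-y^i_t)$ |
| V2 | constant $n_i=c$ | 1 | shift $i$ by $\beta$ | $\Gamma_0=11-\beta(\beta-10)n_i$ |
| V3 | constant $n_i=c$ | 13 | shift $i$ by $\beta'$ | $\Gamma_0=\beta'(10-\beta')n_i-13$ |
| V4 | sum $S\le0$ | 13 | shift positive terms by 4, negative terms by 12 | $\Gamma_0=24S-13$ |
| V5 | ratio group $R$ of $(a,b)$ | 0 | shift $R$ by 1 and $a$ by 12 | $\Gamma_0=2s_R-n_R-24n_a$ |
| V6 | ratio group $R$ of $(a,b)$ | 0 | shift $R$ by 2 and $b$ by 4 | $\Gamma_0=4s_R-4n_R+24n_b$ |
| V7 | product | 3 | probe $R$ and $R'$ with depth 3 | $\Gamma=6(x_1-\frac92-y^R_t-y^{R'}_{t'})$ |

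For a ratio group $R$ attached to $(a,b)$, put
$$\kappa_R=\frac{4n_a+n_b}{4n_a+2n_b}=\frac12+\frac{n_a}{2n_a+n_b}.$$
Clearing denominators shows that
$$\kappa_R+\kappa_{R'}-\tfrac32\quad\text{has the sign of}\quad 4n_an_{a'}-n_bn_{b'}.\tag{6}$$

#### Proof of Part 2

We repeatedly use the following *reassignment* bound. Take the points $(i_l,j_l)$ of a warping path for $x$. Let $\phi$ be a non-decreasing surjection from their indices onto the rows of a time series $v$. Deleting repetitions from the sequence $(\phi(l),j_l)$ leaves a warping path, so
$$\delta(x,v)\le\sum_l(v_{\phi(l)}-x_{j_l})^2 .$$

Suppose that $\delta(x,u)\le\delta(x,w)\le\delta(x,v)$ for all $v\in V$. We construct a solution of $\mathcal D'_N$.

*Step 1: the first entry.* Take an optimal path for $u$ and reassign it to $w$. Send its first point to row 1 and its other points in rows 1 and 2 to row 2. Keep all remaining rows. This gives
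$$\delta(x,w)\le\delta(x,u)-(12-x_1)^2+x_1^2 .$$
Hence $x_1\ge6$.

Now fix an optimal path $p$ for $w$. If $p$ had two or more points in row 1, we could reassign the first of them to the additional row of $v^0$. This would lower the cost by $x_1^2-(x_1-1)^2>0$, contrary to our assumption. So $p$ has exactly one point in row 1.

*Step 2: all gains are non-positive.* Let $n_i\ge3$ be the number of points of $p$ in the rows of group $i$. List them in order, and give a point in column $j$ the residual $x_j-iB$.

Any selected point of a group can be made the only point in the probed row. For the first point, probe the first row. For the last point, probe the third row. For any other point, probe the second row. Since $n_i\ge3$, the remaining points can cover the other two rows.

Reassigning $p$ to a variant in this way lowers its cost by exactly $\Gamma$. Therefore $\Gamma\le0$ in every line of the table, for every selection of residuals.

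*Step 3: the constraints hold.* By V1, every residual of a counter group is at least $x_1-1\ge5$. Hence $s_i\ge5n_i$ for these groups, and $\Gamma_0\le\Gamma\le0$ in V2–V6.

Now V2 and V3 give $c-1<n_i<c+1$, and V4 gives $S\le13/24$. By integrality, the constant and sum constraints hold.

For a ratio group, V5 and V6 give
$$2s_R-n_R\le24n_a,\qquad 2s_R-2n_R\le-12n_b .$$
Multiplying these by $n_b$ and $2n_a$, respectively, and adding yields $s_R/n_R\le\kappa_R$.

By V7, we have $y^R_t+y^{R'}_{t'}\ge3/2$ for all $t,t'$. Averaging over $t$ and $t'$ gives $\kappa_R+\kappa_{R'}\ge3/2$. By (6), the product constraint holds. Thus $\mathcal D'_N$ is solvable and $N\in A$.

#### Proof of Part 1

Take a solution of $\mathcal D'_N$ and a small $\varepsilon\in(0,1/2)$. For a counter group, put $z_i=5+2\varepsilon$. For a ratio group attached to $(a,b)$, put
$$n_R=24n_a+12n_b,\qquad z_R=\kappa_R-\varepsilon>0 .$$
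Define
$$x=(6+\varepsilon,\,12)\,(B+z_1)^{n_1}\cdots(rB+z_r)^{n_r}.$$
This divides the columns into groups $0,\dots,r$ as well.

*Step 1: optimal paths respect the groups.* Consider any of the prototypes. All entries of group $i$, in the prototype and in $x$, lie in $[iB-3,\,iB+14]$. A point whose row and column belong to the same group costs at most $17^2$. Every other point costs at least $(B-17)^2$.

Let $M$ be the sum, over all columns, of the cheapest cost in that column. In each group $i\ge1$, one row is cheapest for all of its columns. A path can follow that row at the expense of two additional points. Group $0$ needs at most three points. So some path costs at most $M+3(r+1)17^2$.

A path with a point outside the groups costs at least $M-17^2+(B-17)^2$, which is larger by the choice of $B$. Hence the distance from $x$ to the prototype is the sum of the distances between corresponding groups.

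*Step 2: distances are given by the gains.* The distance within a group $i\ge1$ is

- $n_iz_i^2$ if the group is unchanged;
- $n_i(z_i-\alpha)^2$ if it is shifted;
- $(n_i-1)z_i^2+(z_i+g)^2$ if it is probed.

These are lower bounds because every row and column must be met and $z_i>0$. They are attained because $n_i\ge3$.

Within group $0$, the distance to $(h,12)$ is $(x_1-h)^2$. The distance to $(1,0,12)$ is at least $(x_1-1)^2+x_1^2$. It follows that
$$\delta(x,u)<\delta(x,w)<\delta(x,v^0).$$
It also follows that $\delta(x,w)-\delta(x,v)=\Gamma$ for every variant $v$, where all residuals of group $i$ equal $z_i$.

*Step 3: all gains are negative.*

- In V1, we have $\Gamma=-2\varepsilon$.
- In V2–V4, we have $\Gamma\to\Gamma_0<0$ as $\varepsilon\to0$.
- In V5, the identity $n_R\kappa_R=24n_a+6n_b$ gives $\Gamma=(48n_a-2n_R)\varepsilon<0$.
- In V6, the same identity gives $\Gamma=(16n_b-4n_R)\varepsilon<0$.
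- In V7, we have $\Gamma\to6(\frac32-\kappa_R-\kappa_{R'})$. This is negative by (6), because product constraints hold strictly.

Thus $\delta(x,w)<\delta(x,v)$ for all $v\in V$ when $\varepsilon$ is small enough. This proves Theorem 3.6. ∎

#### Proof of Corollary 3.7

Give $w$ label 1, and give $u$ and all elements of $V$ label 2. If $N\in A$, deleting $u$ changes the label of the series $x$ from Part 1.

Suppose that $N\notin A$ and that $u$ is a nearest prototype of some $x$. By Part 2, some $v\in V$ is strictly closer to $x$ than $w$ is. So the label set is $\{2\}$ both before and after deleting $u$. If $u$ is not a nearest prototype, its deletion has no effect.

Hence $u$ is relevant if and only if $N\in A$. Scaling all prototypes and inputs by a common denominator makes the prototypes integral. ∎

### A.6 Proof of Theorem 3.8

A *vector addition system with states* has a finite control and finitely many counters. Each transition adds a fixed integer vector to the counters, which must remain non-negative. We use three known results:

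- Reachability of one configuration from another is decidable [15], in Ackermannian time [13].
- Reachability is Ackermann-hard [4, 12].
- Control states can be eliminated at polynomial cost [9].

#### Decidability

Clear the denominators of all tables by a common factor, and pass to disjunctive normal form. It suffices to treat a conjunction of conditions
$$f(x)\ge g(x)+\theta,\qquad\theta\in\{0,1\}.$$
We build a system that guesses $x$ letter by letter and checks the regular constraint in its control. Each condition has its own counters and is handled as follows.

Let $c$ be the table of $g$, with $e$ rows and entries of absolute value at most $C$. Let $D_j(i)$ be the best score of a path from $(1,1)$ to $(i,j)$. Call integer vectors $U_1,\dots,U_n$ a *certificate* if $U_1=D_1$ and, for $j\ge2$,
$$U_j(i)\ge c(i,x_j)+\max\{U_{j-1}(i),\,U_{j-1}(i-1),\,U_j(i-1)\},\tag{7}$$
where terms with row index $0$ are omitted.

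The vectors $D_j$ form a certificate, and by induction every certificate dominates them. So the condition holds if and only if there are a path for $f$ and a certificate for $g$ such that the score of the path is at least $U_n(e)+\theta$.

The system represents the current vector $U$ by the counters
$$d_i=U(i)-U(i-1)+2C\qquad(2\le i\le e).$$
It initializes them from the first letter. On each further letter $a$, it performs three operations for $i=e,e-1,\dots,1$:

1. Add $c(i,a)$ to $U(i)$.
2. Add $1$ to $U(i)$ any number of times.
3. Check that $U(i)-U(i-1)\ge c(i,a)$ if $i>1$, and that $U(i+1)-U(i)\ge c(i+1,a)$ if $i<e$.

Operations 1 and 2 enforce the first of the three inequalities in (7). At the time of operation 3, the entry $U(i-1)$ is still old, while $U(i)$ and $U(i+1)$ are new. Hence the checks enforce the other two inequalities. Each check is a lower bound on a counter, and is implemented by subtracting a constant and adding it back.

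Every completed run therefore describes a certificate. Conversely, following a certificate never makes a counter negative. Each difference $U(i)-U(i-1)$ is at least $-C$ initially and after each of its checks. Between two checks, it changes first by one table entry and then monotonically. So it stays at least $-2C$.

The path for $f$ is guessed column by column, with its current row kept in the control. The quantity
$$\text{score of the path}-U(e)-\theta$$
is maintained as a difference $Z^+-Z^-$ of two counters that are only incremented.

When the word is complete and all guessed paths have reached their last rows, the system may enter a final state. There it may decrement any $d_i$, decrement $Z^+$, or decrement $Z^+$ and $Z^-$ together. The zero vector is reachable in this state if and only if the conjunction is satisfiable. The reduction takes at most exponential time, which gives the Ackermannian upper bound.

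#### Hardness

Consider a system without control states, given by a finite set $H\subset\mathbb Z^d$ of transitions and distinct non-negative vectors $s,t\in\mathbb Z^d$. The inputs are series in $\mathbb Z\times\mathbb Z^d$ of the form
$$x=\big((1,0),(0,a_1),\dots,(0,a_n)\big),\qquad a_j\in H .$$
Put $s^j=s+a_1+\dots+a_j$, and let $\mathbf e_k$ be the $k$-th unit vector. We use the following discriminant functions.

- The one-element weight sequence $(1,0)$ has score $1$.
- For each $k\in[d]$, the two-element weight sequence $\big((-s_k,-\mathbf e_k),\,(0,0)\big)$ has score $\max_{0\le j\le n}(-s^j_k)$.
- For each $k\in[d]$, the one-element weight sequences $\pm(s_k-t_k,\mathbf e_k)$ have scores $\pm(s^n_k-t_k)$.

All scores are integers. The first one strictly exceeds all others if and only if every $s^j$ is non-negative and $s^n=t$. Thus the first class is predicted for some input if and only if $t$ is reachable from $s$. ∎

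## References

1. S. Almagor, U. Boker, and O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
2. E. Alsmann and M. Lange. The computational complexity of satisfiability in state space models. arXiv:2508.18162, 2025.
3. K. L. Clarkson. More output-sensitive geometric algorithms. *FOCS*, 1994.
4. W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.
5. L. Daviaud, P. Guillon, and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. arXiv:1612.02647, 2016.
6. J. Denef. The Diophantine problem for polynomial rings of positive characteristic. *Logic Colloquium '78*, North-Holland, 1979.
7. D. Eppstein. Finding relevant points for nearest-neighbor classification. arXiv:2110.06163, 2021.
8. S. Gaubert and R. Katz. Reachability problems for products of matrices in semirings. *International Journal of Algebra and Computation* 16, 2006.
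9. J. Hopcroft and J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science* 8, 1979.
10. B. J. Jain. Warped-linear models for time series classification. arXiv:1711.09156, 2017.
11. D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation* 4, 1994.
12. J. Leroux. The reachability problem for Petri nets is not primitive recursive. *FOCS*, 2021.
13. J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. *LICS*, 2019.
14. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
15. E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM Journal on Computing* 13, 1984.
16. K. Oka. Two-state max-plus comparison is decidable. arXiv:2609.00678, 2026.
17. T. Pheidas. An undecidability result for power series rings of positive characteristic. *Proceedings of the American Mathematical Society* 99, 1987.
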